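# Minimax Specification Tests for the Napkin Graph and All Nested Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for hidden-variable causal graphs draw on Verma constraints for validity and for efficiency, so it matters how accurately these constraints can be checked. We determine the minimax separation rate for testing the nested Markov model of every acyclic directed mixed graph. For binary and continuous variables whose joint density is $s$-Hölder and bounded away from zero, the rate is

$$\max\{n^{-2s/(4s+\kappa)},\ n^{-8s/(8s+\lambda)}\},$$

where $\kappa$ and $\lambda$ are read from the graph and the dimensions of the variables. The result holds for every $s>0$, with no logarithmic gap. Models defined by ordinary conditional independences always have the first rate. The second rate is specific to Verma constraints, and it depends on variables that are integrated out of the constraint. Among graphs with a given total dimension and a given $\kappa$, none is harder to test than the Napkin graph. The optimal test combines a bound on the distance to the model with multiresolution estimators of higher order.

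## 1 Introduction

A directed acyclic graph (DAG) with hidden variables restricts the observed distribution through conditional independences. It also imposes independences that appear only after reweighting, known as *Verma constraints* (Robins, 1986; Verma and Pearl, 1990; Tian and Pearl, 2002). Together they define the *nested Markov model* (Richardson et al., 2023). For discrete variables, there are no other equality constraints (Evans, 2018).

The *Napkin graph* shows what is at stake. It has edges $W\to Z\to X\to Y$, one hidden cause of $W$ and $X$, and another of $W$ and $Y$. The ratio

$$\frac{\int p(x,y\mid z,w)\,p(w)\,dw}{\int p(x\mid z,w)\,p(w)\,dw}$$

identifies the effect of $X$ on $Y$, and the Verma constraint says that it does not vary with $z$. Guo, Liu, Benkeser and Nabi (2025) use this invariance to reduce the variance of doubly robust estimators. Nabi, Guo and Liu (2026) and Wei (2026) extend the efficiency theory, and Tikka (2027) characterizes the graphs in which the ratio is valid. Guo et al. (2025) leave open the development of tests, both for the Napkin graph and for general hidden-variable DAGs.

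Individual Verma constraints can be tested with parametric models (Bhattacharya and Nabi, 2022), doubly robust statistics (Guo, Benkeser and Nabi, 2023), or resampling (Thams et al., 2023; Guo and Shah, 2025). Optimal rates are known for a simple null hypothesis (Ingster, 1987; Arias-Castro et al., 2018). They are also known for one conditional independence with Lipschitz dependence on a low-dimensional conditioning variable (Neykov et al., 2021), a problem in which some regularity is unavoidable (Shah and Peters, 2020). To our knowledge, no minimax rate was known for a Verma constraint among continuous variables.

We solve this problem for all graphs, in three steps. *First,* we show that the distance from a density to the nested Markov model is controlled by finitely many explicit residual functions. *Second,* we estimate the norms of these residuals and obtain a test with separation rate

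$$\rho_n=\max\{n^{-2s/(4s+\kappa)},\ n^{-8s/(8s+\lambda)}\}.\tag{1}$$

*Third,* we prove that no test does better, whatever the graph and the smoothness.

The second step builds on higher-order influence functions (Robins et al., 2008) and on multiresolution estimators of integrated powers of a density (Kerkyacharian and Picard, 1996; Tchetgen et al., 2008). The third combines the correlated nuisance perturbations of Robins et al. (2009) with Ingster's random signs. Kennedy et al. (2024) found a related interaction between nuisance estimation and nonparametric estimation for conditional treatment effects.

Section 2 defines the problem and the quantities $\kappa$ and $\lambda$. Section 3 constructs the test and states its optimality. Section 4 compares the Napkin model with conditional independence models, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

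## 2 Target hypothesis and graphical quantities

Let $G$ be an acyclic directed mixed graph on a vertex set $V$, with bidirected edges representing hidden common causes. Fix a topological order. For $B\subseteq V$, write $B^{\le i}$ and $B^{<i}$ for its initial segments, and $\bar B$ for the union of $B$ and its parents. A *sink* of $B$ is a member with no child in $B$. *Connected* always refers to bidirected edges, and the *districts* of $B$ are its connected components.

Variable $i$ takes values in $[0,1]^{d_i}$, or in $\{-1,1\}$, in which case $d_i=0$. Put $d(B)=\sum_{i\in B}d_i$. Densities and norms refer to the uniform probability measure. The operator $M_B$ integrates out the variables in $B$.

A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a sink or passing to a district. We use the recursive factorization form of the nested Markov model $\mathcal N$ (Evans, 2018; Evans and Richardson, 2019). A density $p$ belongs to $\mathcal N$ if there are nonnegative functions $q_B$, indexed by the reachable sets, with $q_V=p$ and $q_\emptyset=1$, such that:

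- **(K1)** $q_B$ depends only on the variables in $\bar B$;
- **(K2)** $q_B$ is the product of $q_C$ over the districts $C$ of $B$;
- **(K3)** $M_iq_B=q_{B\setminus i}$ for every sink $i$ of $B$.

The observed density of a hidden-variable DAG with latent projection $G$ lies in $\mathcal N$.

Conditions (K1)–(K3) give $q_{B^{\le i}}=\prod_Cq_{C^{\le i}}$, where $C$ ranges over the districts of $B$. Telescoping gives the identity of Tian and Pearl (2002),

$$q_C=\prod_{i\in C}q_{B^{\le i}}\big/q_{B^{<i}},\tag{2}$$

wherever the denominators are nonzero. This derivation does not use nonnegativity. Hence, if real functions satisfy (K1)–(K3) and $q_V>0$, all reachable kernels are positive and $q_V\in\mathcal N$.

Fix $s>0$ and $L>1$. Let $\mathcal P$ contain the densities with $1/L\le p\le L$ whose Hölder norm of order $s$ in the continuous coordinates is at most $L$. For $a\in\{1,2\}$, put $\operatorname{dist}_a(p)=\inf_{q\in\mathcal N}\|p-q\|_a$. With $n$ independent observations from $p$, the minimax risk over tests $\phi$ is

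$$\mathcal R_{n,a}(\rho)=\inf_\phi\Big\{\sup_{p\in\mathcal P\cap\mathcal N}P_p(\phi=1)+\sup_{p\in\mathcal P:\ \operatorname{dist}_a(p)\ge\rho}P_p(\phi=0)\Big\}.$$

Constants implied by $\lesssim$ and $\asymp$ depend only on $G$, the dimensions, $s$ and $L$.

We now define the two quantities in (1). For a nonempty set $E$, let $F(E)$ be the largest connected set that contains the last vertex of $E$ and has all its sinks in $E$. It exists because such sets are closed under union. Among sets with the same last vertex, $F(E)$ increases with $E$.

Call $E$ *free* if $E\subseteq\overline{F(E)}$, and *constrained* otherwise. The free sets correspond to the tangent directions at the uniform distribution found by Evans (2018).

Call a nonempty set $S$ *linked* to a constrained set $E$ if all of $S$ precedes the last vertex of $E$ and $F(S)\cap F(S\cup E)=\emptyset$. Informally, $S$ carries a propensity score that may have to be divided out to reveal the constraint on $E$. Define

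$$\kappa=\max_{E\text{ constrained}}d(E),\qquad \lambda=\max_{S\text{ linked to }E}\{d(E)+2d(S)\},$$

with $\lambda=0$ if there is no linked pair. We assume that some set is constrained. Otherwise Lemma 1 below gives $\mathcal P\subseteq\mathcal N$, and there is nothing to test.

## 3 Testing and inference

### 3.1 Residuals and distance to the model

Take a nonempty set $E$ with last vertex $y$. Starting from $F_0=V$, define for $t\ge1$:

- $B_t$, the ancestors of $E\cap F_{t-1}$ in the subgraph on $F_{t-1}$, where each vertex is its own ancestor;
- $F_t$, the district of $y$ in $B_t$;
- $A_t=\bar F_{t-1}\setminus(F_{t-1}\setminus B_t)$, the variables still in use.

Starting from $k_0=p$, define the functions

$$\mu_t=M_{F_{t-1}\setminus B_t}k_{t-1},\qquad g_t=\prod_{i\in B_t\setminus F_t}\frac{\mu_t^{\le i}}{\mu_t^{<i}},\qquad k_t=M_{A_t\setminus\bar F_t}\frac{\mu_t}{g_t},\qquad r_t=\frac{\mu_t}{g_t}-k_t.$$

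Here $\mu_t^{\le i}$ and $\mu_t^{<i}$ integrate out the members of $B_t$ outside $B_t^{\le i}$ and $B_t^{<i}$, respectively. We call those that occur in $g_t$ the *weight factors*.

Each step marginalizes, divides by a propensity score, and records the dependence on variables that should have dropped out. The recursion becomes stationary after finitely many steps. The *residuals* are the functions $r_t=r_t(p)$ with $A_t\ne\bar F_t$, over all $E$ and $t$; the remaining $r_t$ vanish identically. By (2), all residuals vanish at positive members of $\mathcal N$.

**Lemma 1.**

*(a) For every residual $r_t$, the set $A_t$ is constrained. Each weight factor in $g_1,\dots,g_t$ depends only on a set linked to $A_t$.*

*(b) For all $p\in\mathcal P$, with maxima taken over the residuals,*

$$\max_r\|r(p)\|_1\ \lesssim\ \operatorname{dist}_1(p)\ \le\ \operatorname{dist}_2(p)\ \lesssim\ \max_r\|r(p)\|_2.$$

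Appendix S2.1 contains the proof. Part (b) is a quantitative counterpart of the ordered local nested Markov property of Richardson et al. (2023).

### 3.2 A higher-order test statistic

Fix a residual $r=r_t$ and put $e=d(A_t)$. Let $D$ be the maximum of $4s+3e/2$ and the dimensions of the linked sets supplied by Lemma 1(a). Then

$$\delta_n:=n^{-8s/(8s+e+2D)}\le\rho_n.$$

Choose an even integer $J$ with $2^{-sJ}\asymp\delta_n$. Put

$$\gamma=\frac{s}{8\{s+d(V)\}},\qquad j_0=\lfloor\gamma J\rfloor,\qquad \bar m=\lceil1/\gamma\rceil.$$

Fix an integer $R>s$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $R$ in each continuous coordinate, on each dyadic cube of side $2^{-j}$. The dependence on binary coordinates is unrestricted. Split the sample into $2\bar m+1$ folds of nearly equal size.

*(T1): Pilot.* Let $\hat p$ be the empirical estimate of $\Pi_{j_0}p$ from one fold. If $\hat p$ takes values outside $[1/(2L),2L]$, return the statistic $0$. Otherwise let $\Lambda_m$ be the $m$th derivative of the map $r$ at $\hat p$, divided by $m!$.

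*(T2): Increments.* Put $\Delta_{j_0}=\Pi_{j_0}p-\hat p$ and $\Delta_j=(\Pi_j-\Pi_{j-1})p$ for $j>j_0$. Replacing $p$ by the empirical measure of a new fold $i$ gives conditionally unbiased estimates $\hat\Delta_j^{(i)}$, for $i=1,\dots,\bar m$.

*(T3): Truncated expansion.* For $\mathbf j=(j_1,\dots,j_m)$ with entries at least $j_0$, let $j^*$ be its largest entry and $j'$ the sum of the others. Set

$$\ell(\mathbf j)=\begin{cases}J,&m=1,\\ \min\{J,\ 3J/2-2j'\},&m=2,\\ J+j_0-j',&m\ge3,\end{cases}$$

and

$$\hat r=r(\hat p)+\sum_{m=1}^{\bar m}\ \sum_{\mathbf j:\ j^*\le\ell(\mathbf j)}\Pi_{\ell(\mathbf j)}\Lambda_m\big(\hat\Delta^{(1)}_{j_1},\dots,\hat\Delta^{(m)}_{j_m}\big).$$

Construct a second copy $\hat r'$ from the same pilot and the remaining folds. Return $\hat T_r=\langle\hat r,\hat r'\rangle$.

The output resolution $\ell(\mathbf j)$ falls as the inputs become finer. The noisiest corrections are therefore projected onto the smallest spaces.

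**Theorem 2.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all large $n$ and all $p\in\mathcal P$, with probability at least $1-\alpha$,*

$$\big|\hat T_r-\|r(p)\|_2^2\big|\le C_\alpha\{\delta_n^2+\delta_n\|r(p)\|_2\}.$$

Appendix S2.2 contains the proof.

### 3.3 Minimax optimality

Our test rejects the graph when some $\hat T_r$ exceeds a sufficiently large multiple of $\rho_n^2$.

**Theorem 3.** *Let $G$ be any acyclic directed mixed graph with a constrained set, let $s>0$, and define $\rho_n$ by (1). For every $\alpha\in(0,1)$ there are constants $0<c<C$ such that, for $a=1,2$,*

$$\limsup_{n\to\infty}\mathcal R_{n,a}(C\rho_n)\le\alpha,\qquad \liminf_{n\to\infty}\mathcal R_{n,a}(c\rho_n)\ge1-\alpha.$$

*The test above attains the upper bound.*

Appendix S2.3 contains the proof. The same rate holds in Hellinger distance, because $\frac12\|p-q\|_1\le\|\sqrt p-\sqrt q\|_2\le\sqrt L\|p-q\|_2$ for $p\in\mathcal P$.

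The first term of (1) is the classical rate for testing a $\kappa$-dimensional function. The second dominates exactly when $\lambda>8s+4\kappa$. In that regime, the hardest alternatives have a propensity score and an outcome kernel that oscillate together at a scale $h$. Their product violates the constraint by order $h^{2s}$. The violation is visible only through observations that share a small cell of the variables in $S$, and its sign is unknown on each cell of the variables in $E$.

## 4 Inference in the Napkin model

Ordinary independences never produce the second regime.

**Corollary 4.** *Suppose that membership of a positive density in $\mathcal N$ is equivalent to a list of conditional independences. Then $\lambda\le3\kappa$, and the minimax rate is $n^{-2s/(4s+\kappa)}$ for every $s>0$.*

This covers every DAG without hidden variables. For the single hypothesis $X\perp Y\mid Z$, it gives $\kappa=d_X+d_Y+d_Z$. With $s=1$ and scalar $Z$, the exponents are $2/5$ for binary $X,Y$ and $2/7$ for scalar $X,Y$. These agree with Neykov et al. (2021), whose classes differ from ours and do not require a lower bound on the density.

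**Corollary 5.** *For the Napkin graph, $\kappa=d_Z+d_X+d_Y$, and the minimax rate is*

$$\max\big\{n^{-2s/(4s+\kappa)},\ n^{-8s/(8s+\kappa+2d_W+2d_Z)}\big\}.$$

*If $X$ and $Y$ are binary, no graph with the same $\kappa$ and $d(V)$ has a slower rate. In that case the lower bound persists when the null densities are required to be margins of the hidden-variable Napkin DAG.*

Appendix S2.4 proves both corollaries.

Thus $W$ has no effect on the rate until $2d_W>8s+d_Z+3d_X+3d_Y$. For example, take $s=1$, binary $X$ and $Y$, and scalar $Z$. The rate is $n^{-2/5}$ for $d_W\le4$, but $n^{-8/31}$ for $d_W=10$. If $Z$ is binary as well, the rate becomes $\max\{n^{-1/2},n^{-4s/(4s+d_W)}\}$, which is familiar from the estimation of scalar functionals (Robins et al., 2009).

## 5 Discussion

Two graphical quantities determine how well the equality constraints of a nested Markov model can be tested. The dimension $\kappa$ measures the size of the constraints, and $\lambda$ measures the cost of reweighting to expose them. That cost can change the minimax exponent even under strict overlap.

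The test treats $s$ and $L$ as known, and its critical value comes from conservative moment bounds. Adaptation and practical calibration remain open. The test is valid under every hidden-variable DAG that projects to $G$, provided the observed density lies in $\mathcal P$. Its power guarantee concerns departures from $\mathcal N$, so it does not cover violations of inequality constraints alone.

# Supplementary Materials

## S1 Glossary of notation

| Symbol | Meaning |
|---|---|
| $\bar B$, $d(B)$ | $B$ with its parents; continuous dimension of $B$ |
| $M_B$ | Integration over the variables in $B$ |
| $F(E)$ | Largest connected set containing the last vertex of $E$, with sinks in $E$ |
| $B_t,F_t,A_t$ | Sets in the residual recursion |
| $\mu_t,g_t,k_t,r_t$ | Margin, propensity score, kernel and residual |
| $j^*,j'$ | Largest resolution level; sum of the other levels |

## S2 Proofs

### S2.1 Lemma 1: Residuals and distance

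**Part (a).** The definitions give $A_{t+1}\subseteq\bar F_t\subseteq A_t$ and $A_t\cap F_{t-1}=B_t$. The last vertex of every $A_t$ is $y$. We first prove the following statement.

$(\ast)$ *If $S\subseteq A_t$ has last vertex $z\in B_t$, then $F(S)$ lies in the district of $z$ in $B_t$.*

Suppose that $F(S)\subseteq F_{u-1}$ for some $u\le t$, as holds for $u=1$. The sinks of $F(S)$ then lie in $A_u\cap F_{u-1}=B_u$. Every vertex of $F(S)$ has a directed path within $F(S)$ to a sink, so $F(S)\subseteq B_u$. Being connected, $F(S)$ lies in the district of $z$ in $B_u$. That district is $F_u$ if $u<t$, so induction proves $(\ast)$.

In particular, $F(A_t)\subseteq F_t$. Hence $A_t$ is constrained whenever $A_t\ne\bar F_t$.

The weight factors $\mu_u^{\le i}$ and $\mu_u^{<i}$, with $u\le t$, depend only on $S=(A_u\setminus B_u)\cup B_u^{\le i}$. The last vertex $z$ of $S$ is either $i$ or a member of $A_u\setminus B_u$. In both cases $z\in B_w\setminus F_w$ for some $w\le u$, because $A_u$ excludes every $F_{w-1}\setminus B_w$ with $w\le u$. Thus $z$ precedes $y$. Apply $(\ast)$ at step $w$. It places $F(S)$ in the district of $z$, and $F(S\cup A_t)$ in the different district $F_w$. So $S$ is linked to $A_t$.

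**Part (b), first inequality.** The functions $\mu_t,g_t,k_t$ and their margins are bounded above and below by positive constants. By induction, $\mu_t/g_t=\prod_{i\in F_t}\mu_t^{\le i}/\mu_t^{<i}$, and this integrates to one over $F_t$.

Take $q\in\mathcal N$ and put $\varepsilon=\|p-q\|_1$. Suppose that $\|k_{t-1}-q_{F_{t-1}}\|_1\lesssim\varepsilon$. Then $\mu_t$ and its margins are within $O(\varepsilon)$ in $L^1$ of $q_{B_t}$ and its margins. By Markov's inequality, corresponding functions agree within a factor of two outside a set of measure $O(\varepsilon)$.

Outside that set, (2) bounds the integral of $|\mu_t/g_t-q_{F_t}|$ by $O(\varepsilon)$. On that set, the positive part of $\mu_t/g_t-q_{F_t}$ is bounded. Both functions have integral one, so their $L^1$ distance is twice the integral of this positive part. It is therefore $O(\varepsilon)$.

Integrating out $A_t\setminus\bar F_t$ leaves $q_{F_t}$ unchanged. Hence $\|k_t-q_{F_t}\|_1\lesssim\varepsilon$ and $\|r_t\|_1\lesssim\varepsilon$. This completes the induction, and we take the infimum over $q$.

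**Part (b), last inequality.** We construct a member of $\mathcal N$ near $p$. Define real functions $q_B$ for all $B\subseteq V$ by induction on size, with $q_\emptyset=1$. For disconnected sets use (K2). For a connected set $F$ with sink set $H$, put

$$q_F=\sum_{\emptyset\ne T\subseteq H}(-1)^{|T|+1}q_{F\setminus T}+\prod_{i\in H}(I-M_i)\,k^F.\tag{S1}$$

Here $k^F$ is the terminal kernel of the recursion for $E=H$ if that recursion terminates at $F$, and $k^F=0$ otherwise.

Condition (K1) is immediate. If we apply $M_i$ to (S1), with $i\in H$, the last term vanishes. The terms for $T$ and $T\cup\{i\}$ cancel in pairs, leaving $q_{F\setminus i}$. So (K3) holds for connected sets, and by (K2) it holds for all sets.

The residuals are uniformly Hölder continuous on $\mathcal P$. Their supremum norms are therefore small when their $L^2$ norms are small. We may assume that they are small, since otherwise $\operatorname{dist}_2(p)\le\|p-1\|_2\lesssim1$ suffices.

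Write $f\approx f'$ for $\|f-f'\|\lesssim\max_r\|r(p)\|$. We run the following argument first in the supremum norm and then in $L^2$. The first run shows that all denominators used are bounded below.

*Claim.* Suppose that $E$ consists of sinks of the set $F_t$ in its own recursion, with $t\ge1$, or that $(E,t)=(\emptyset,0)$. Put $f=k_t-q_{F_t}$. If $M_if\approx0$ for all $i\in E$, then $f\approx0$.

We use induction on $|F_t|$. Within it, we use induction over the ancestral subsets $B$ of $F_t$ that contain $E$, and show that $f_B:=M_{F_t\setminus B}f\approx0$. The case $B=\emptyset$ arises only at $t=0$, where $f_B=0$.

For nonempty $B$, let $H\supseteq E$ be its sink set. Then $M_if_B\approx0$ for all $i\in H$. This is the hypothesis if $i\in E$, and it follows from the inner induction otherwise.

Since $E\subseteq H\subseteq F_t$, the recursions for $H$ and $E$ agree through step $t$. Continue with the recursion for $H$. It has $B_{t+1}=B$, so $f_B=\mu_{t+1}-q_B$. Put $F=F_{t+1}$, and let $Q$ be the product of $q_C$ over the other districts $C$ of $B$.

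The last vertex $y$ of $B$ lies in $H$, so $M_y\mu_{t+1}\approx q_{B\setminus y}$. All weight factors in $g_{t+1}$ are margins of $M_y\mu_{t+1}$. By (2), $g_{t+1}\approx Q$, and $Q$ is bounded above and below. Since $\mu_{t+1}=g_{t+1}(k_{t+1}+r_{t+1})$, we obtain

$$f_B\approx Qf',\qquad f'=k_{t+1}-q_F.$$

It remains to show that $f'\approx0$.

If some $i\in H$ lies outside $F$, then $f'$ does not depend on variable $i$. So $(M_iQ)f'\approx0$, and $f'\approx0$.

Otherwise $Q$ depends on no variable in $H$, and so $M_if'\approx0$ for all $i\in H$. If $F\ne F_t$, the outer induction gives $f'\approx0$. If $F=F_t$, then $B=F$ and the recursion has terminated, so $k_{t+1}=k^F$. Now (S1) gives $\prod_{i\in H}(I-M_i)f'=0$, and expanding this product gives $f'\approx0$.

Taking $B=F_t$ proves the claim. For $(E,t)=(\emptyset,0)$ it gives $p\approx q_V$. The supremum bound makes $q_V$ positive, so $q_V\in\mathcal N$. The $L^2$ bound is the required inequality. ∎

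### S2.2 Theorem 2: Accuracy of the statistic

We have $n\asymp2^{J(s+e/8+D/4)}$ and $D\ge4s+3e/2$. Consequently

$$2^{eJ/2}n^{-1}\lesssim\delta_n^2,\qquad 2^{eJ/4+DJ/2}n^{-2}\lesssim\delta_n^2.\tag{S2}$$

**Expansion.** The range of $\Pi_{j_0}$ has dimension $O(2^{j_0d(V)})$, and on it $\|\cdot\|_\infty^2\lesssim2^{j_0d(V)}\|\cdot\|_2^2$. Thus

$$\mathbb E\|\hat p-\Pi_{j_0}p\|_\infty^2\lesssim2^{2j_0d(V)}/n=o(2^{-2sj_0}).$$

Also $\|p-\Pi_jp\|_\infty\lesssim2^{-sj}$. With probability tending to one uniformly on $\mathcal P$, we therefore have $\|\Delta_j\|_\infty\lesssim2^{-sj}$ for all $j\ge j_0$. Condition on such a pilot.

All denominators in $r$ are bounded below along the segment from $\hat p$ to $p$. Taylor's theorem gives, in the supremum norm,

$$r(p)=r(\hat p)+\sum_{m=1}^{\bar m}\sum_{\mathbf j}T_{\mathbf j}+O(\delta_n),\qquad T_{\mathbf j}=\Lambda_m(\Delta_{j_1},\dots,\Delta_{j_m}).$$

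Call a product *narrow* if one factor depends only on variables of total dimension at most $D$. The map $r$ is built from integration, subtraction, and multiplication by weight factors or their reciprocals. By the product and chain rules, $\Lambda_m$ is a finite sum of terms that use each argument once. Each term is built from integrations, narrow products, and multiplication by bounded functions computed from $\hat p$.

**Bias.** For functions that are smooth on each dyadic cube of level $j$, define

$$\|f\|_{(j)}=\max_{|\beta|\le R}2^{-j|\beta|}\|\partial^\beta f\|_\infty,$$

with derivatives taken inside the cubes. This norm is submultiplicative up to a constant and does not increase under $M_B$. Reciprocals preserve its boundedness for functions bounded below. For piecewise polynomials of level at most $j$, it is $O(\|f\|_\infty)$. Hence $\|T_{\mathbf j}\|_{(j^*)}\lesssim2^{-s(j^*+j')}$. Polynomial approximation gives, for $\ell\ge j^*$,

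$$\|(I-\Pi_\ell)T_{\mathbf j}\|_\infty\lesssim2^{-s(j^*+j')}2^{-R(\ell-j^*)}.$$

At the cost of a factor $m!$, order the entries as $j_1\ge j_2\ge\cdots$. Fix $j_2,\dots,j_m$, which fixes $\ell$, and sum over $j_1$. Since $R>s$, the projection errors and the omitted terms together contribute at most a constant times

$$2^{-s\{j'+\max(\ell,j_2)\}},$$

where $j_2=0$ if $m=1$. We sum this bound over the remaining indices.

- For $m=1$, it is $2^{-sJ}$.
- For $m=2$, the terms with $j_2>J/2$ sum to $O(2^{-sJ})$. For $j_2=J/2-u$ with $u\ge0$, we have $j'+\ell=J+\min(j_2,u)$, and the sum is again $O(2^{-sJ})$.
- For $m\ge3$, the bound is at most $2^{-s\max(J+j_0,j')}$. The sum is $O(J^m2^{-s(J+j_0)})$.

Thus $\|\mathbb E\hat r-r(p)\|_2\lesssim\delta_n$.

**Variance of one term.** Take a nonempty set $\mathcal I\subseteq\{1,\dots,m\}$ of size $k$. Let $\xi_{\mathbf j,\mathcal I}$ be $\Lambda_m$ evaluated at $\hat\Delta^{(i)}_{j_i}-\Delta_{j_i}$ for $i\in\mathcal I$, and at $\Delta_{j_i}$ elsewhere. Let $j'_{\mathcal I}$ be the sum of the levels in $\mathcal I$ minus the largest of them. We claim that, for all $\varphi\in L^2$,

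$$\mathbb E\langle\varphi,\xi_{\mathbf j,\mathcal I}\rangle^2\lesssim\|\varphi\|_2^2\;n^{-k}\,2^{Dj'_{\mathcal I}}\,2^{-2sj_0(m-k)}.\tag{S3}$$

Each centered increment is the centered average of a kernel $K_j(O,\cdot)$ over the observations $O$ in its fold. The folds are independent, and centering is a contraction in $L^2$. So the left side of (S3) is at most $O(n^{-k})$ times the second moment obtained by placing one independent $K_{j_i}(O_i,\cdot)$ in each slot $i\in\mathcal I$.

We have $|K_j(o,\cdot)|\lesssim\omega_j(o,\cdot)$, where $\omega_j(o,\cdot)$ is the uniform density on the cube of level $j-1$ containing $o$. Bound the multipliers and the other arguments by their supremum norms. Each term of $\Lambda_m$ is then bounded pointwise by $O(2^{-sj_0(m-k)})N$, where $N\ge0$ is built from the $\omega$'s by integrations and narrow products.

For any such expression, let $j_N^*$ be its largest level and $j_N'$ the sum of its other levels. For every $U\subseteq V$,

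$$\|M_{V\setminus U}N\|_\infty\lesssim2^{j_N^*d(U)+Dj_N'}.\tag{S4}$$

This holds for a single $\omega$ and is preserved by integration. For a narrow product $N_1N_2$, suppose that $N_2$ depends only on $S$, with $d(S)\le D$. Let $a$ and $b$ be the largest levels in $N_1$ and $N_2$. If $a\ge b$, use $\|N_2\|_\infty\lesssim2^{D(b+j'_{N_2})}$. If $a<b$, use

$$\|M_{V\setminus U}(N_1N_2)\|_\infty\le\|M_{V\setminus(U\cup S)}N_1\|_\infty\,\|M_{V\setminus(U\cap S)}N_2\|_\infty$$

together with $a\,d(U\cup S)+b\,d(U\cap S)\le aD+b\,d(U)$. This proves (S4) by induction.

Now $\langle|\varphi|,N\rangle^2\le\langle\varphi^2,N\rangle\langle1,N\rangle$. By (S4) with $U=\emptyset$, the last factor is $O(2^{Dj'_{\mathcal I}})$. Moreover $\mathbb EN\lesssim1$ pointwise, since $N$ is multilinear in independent functions whose means are at most $L$. This proves (S3).

**Total noise.** For a centered random function $\xi$ with independent copy $\xi'$, put $[\xi]=(\mathbb E\langle\xi,\xi'\rangle^2)^{1/4}$. This is the Schatten 4-norm of the operator $\varphi\mapsto\langle\varphi,\xi\rangle$. It therefore obeys the triangle inequality, even for dependent summands, and $\mathbb E\langle\varphi,\xi\rangle^2\le[\xi]^2\|\varphi\|_2^2$.

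The function $\Pi_\ell\xi_{\mathbf j,\mathcal I}$ depends only on $A_t$, so it lies in a space of dimension $O(2^{e\ell})$. By (S3),

$$[\Pi_\ell\xi_{\mathbf j,\mathcal I}]^2\lesssim2^{e\ell/2+Dj'_{\mathcal I}}\,n^{-k}\,2^{-2sj_0(m-k)}.\tag{S5}$$

The error $\hat r-\mathbb E\hat r$ is the sum of these terms, and always $\ell\le J$. There are five cases.

1. *$m=1$.* First sum the increments up to level $J$. The kernel of $\Pi_J$ obeys the same bound as $K_J$. The squared norm of the whole term is thus $O(2^{eJ/2}/n)=O(\delta_n^2)$.

2. *$m\ge2$, $k=1$.* By (S2), the bound (S5) is $O(\delta_n^22^{-2sj_0})$.

3. *$m=k=2$.* Write $j_2=J/2-u$, where $u\ge0$. Then $\ell\le J/2+2u$, so (S5) is $O(\delta_n^22^{-(D-e)u})$. There are $O(u+1)$ terms for each $u$, and $D-e\ge4s$.

4. *$m\ge3$, $k=2$.* Here $j'_{\mathcal I}\le j_2\le\ell\le J-j_2$. So $j_2\le J/2$ and $e\ell/2+Dj'_{\mathcal I}\le eJ/4+DJ/2$. The bound is $O(\delta_n^22^{-2sj_0})$.

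5. *$k\ge3$.* The levels sum to at most $J+j_0\le9J/8$. Hence $j'_{\mathcal I}\le\frac{k-1}{k}\cdot\frac{9J}{8}$ and $\ell\le9J/8-j'_{\mathcal I}$. It follows that
$$\frac{e\ell}{2}+Dj'_{\mathcal I}\le\frac{9J}{8}\Big\{\frac e{2k}+\frac{k-1}{k}D\Big\}\le kJ\Big(\frac e8+\frac D4\Big).$$
The bound is $O(2^{-ksJ})=O(\delta_n^3)$.

In cases 2, 4 and 5, the number of terms is polynomial in $J$, while the gain over $\delta_n^2$ is exponential in $J$. Summing square roots gives $[\hat r-\mathbb E\hat r]\lesssim\delta_n$.

Write $\bar r=\mathbb E\hat r$, $\xi=\hat r-\bar r$ and $\xi'=\hat r'-\bar r$. Then

$$\hat T_r-\|\bar r\|_2^2=\langle\bar r,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$$

has root mean square $O(\delta_n\|\bar r\|_2+\delta_n^2)$. Chebyshev's inequality and the bias bound finish the proof. ∎

### S2.3 Theorem 3: Minimax rate

**Upper bound.** Apply Theorem 2 and a union bound over the residuals. Under the null, every statistic is at most a constant times $\rho_n^2$ with probability at least $1-\alpha/2$. Use this bound as the critical value.

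If $\operatorname{dist}_2(p)\ge C\rho_n$, Lemma 1 gives a residual with $\|r(p)\|_2\gtrsim C\rho_n$. For large $C$, its statistic exceeds the critical value with probability at least $1-\alpha/2$. Since $\operatorname{dist}_1\le\operatorname{dist}_2$, this proves the upper bound for both distances. For the same reason, it suffices to prove the lower bound for $\operatorname{dist}_1$.

**Membership and separation.** A *pure interaction* on $U$ is a function $f$ of the variables in $U$ with $M_if=0$ for all $i\in U$. Every bounded function is a constant plus a sum of pure interactions. If $M_if=0$, only sets containing $i$ occur in this decomposition.

**Lemma 6.** *Let $a=\sum_Ua_U$ and $b=\sum_{U'}b_{U'}$ be sums of bounded pure interactions on free sets. Suppose that the sets $U$ share their last vertex, that the sets $U'$ share theirs, and that every $F(U)$ is disjoint from every $F(U')$. If $(1+a)(1+b)$ is positive, it belongs to $\mathcal N$.*

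*Proof.* Put

$$q_B=\Big(1+\sum_{F(U)\subseteq B}a_U\Big)\Big(1+\sum_{F(U')\subseteq B}b_{U'}\Big).$$

Freeness gives (K1). The connected sets in either sum share a vertex, so they lie in one district of $B$. This gives (K2).

Let $i$ be a sink of $B$, and suppose that $F(U)\subseteq B$. If $i\in F(U)$, then $i$ is a sink of $F(U)$, so $i\in U$ and $M_ia_U=0$. Otherwise $a_U$ does not depend on variable $i$. The same holds for the $b_{U'}$. By disjointness, at most one of the two factors depends on variable $i$. This gives (K3). ∎

**Lemma 7.** *Let $E$ be constrained, with last vertex $y$. Let $p=p_0+f\in\mathcal P$, where $p_0\in\mathcal N$ and $\|p_0-1\|_\infty\lesssim\eta$ for a small $\eta$. Suppose that $M_yf=0$ and that $f_E=M_{V\setminus E}f$ is a pure interaction on $E$. Then*

$$\operatorname{dist}_1(p)\gtrsim\|f_E\|_1-O(\eta\|f\|_\infty).$$

*Proof.* The terminal set of the recursion for $E$ is connected, contains $y$, and has its sinks in $E$. It thus lies in $F(E)$. Since $E$ is constrained, there is a first $t$ with $E\not\subseteq\bar F_t$. For this $t$ we have $E\subseteq A_t$.

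The functions $g_1,\dots,g_t$ depend on $p$ only through $M_yp$. They are therefore the same for $p$ and $p_0$, and they equal $1+O(\eta)$. With these functions fixed, $r_t$ is linear, and $r_t(p_0)=0$. Hence

$$r_t(p)=M_{V\setminus A_t}f-M_{V\setminus\bar F_t}f+O(\eta\|f\|_\infty).$$

Applying $M_{V\setminus E}$ turns the first term into $f_E$ and annihilates the second. Now use Lemma 1(b). ∎

**Cells.** Let $1/h$ be an even integer. Divide the space of each continuous variable $i$ into cubes of side $h$. On each cube, let $\psi_i$ be a rescaled copy of one fixed nonzero smooth function. We take this function to be bounded by one, supported in the interior, and odd under reflection through the center.

A binary variable has a single cell, with $\psi_i(v_i)=v_i$ and reflection $v_i\mapsto-v_i$. A $U$-cell is a product of cells of the variables in $U$. Put $\psi_U=\prod_{i\in U}\psi_i$ and $\eta=c_0h^s$. For a small constant $c_0$, the null and alternative densities below lie in $\mathcal P$.

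**First lower bound.** Choose a constrained $E$ with $d(E)=\kappa$. Let $p=1+\eta\tau\psi_E$, where $\tau$ is an independent uniform sign on each $E$-cell. Lemma 7 gives $\operatorname{dist}_1(p)\gtrsim\eta$. Against the uniform null, the mixture satisfies

$$1+\chi^2=\mathbb E_{\tau,\tau'}\Big(1+\eta^2\int\tau\tau'\psi_E^2\Big)^n\le\exp(Cn^2\eta^4h^\kappa).$$

Taking $h\asymp n^{-2/(4s+\kappa)}$ and $c_0$ small proves the lower bound $n^{-2s/(4s+\kappa)}$.

**Second lower bound: the priors.** We may assume that $\lambda>8s+4\kappa$. Choose a linked pair $(S,E)$ attaining $\lambda$, with last vertices $z$ and $y$. Then

$$2d(S)>8s+3\kappa,\qquad\text{and in particular}\qquad d(S)>\kappa.\tag{S6}$$

Delete from $S$ its binary vertices other than $z$. By monotonicity of $F$, the pair remains linked. Let $S_c$ be the set of continuous vertices of $S$. By (S6), $S_c$ is nonempty and every set containing it is free.

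Let $U_0=S\cup E$, with $z$ removed if $z$ is a binary member of $E$. We use the densities

$$p=1+a+b,\qquad a=\eta\sigma\psi_S,\qquad b=\eta\sigma\tau\psi_{U_0}.\tag{S7}$$

Here $\sigma$ is an independent uniform sign on each $S$-cell. On each $S$-cell, $\tau$ is a vector of $N=h^{-d(E\setminus S)}$ signs, one for each $(E\setminus S)$-cell. The priors differ only in how these vectors are shared.

For each $i\in S_c$, match the cubes of variable $i$ in pairs. Let $\pi_i=\pm1$ distinguish the two members of a pair. Given $T\subseteq S_c$, place two $S$-cells in the same group if their $i$th cubes belong to the same pair for every $i\in T$. Each group draws an independent uniform sign vector. A cell in the group uses that vector multiplied by $\prod_{i\in T}\pi_i$.

*The null prior takes $T=S_c$.* Put $\tilde b=b/(1+a)$. Since $a$ does not depend on variable $y$, we have $M_y\tilde b=0$.

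For $i\in S_c$, both $a$ and $b$ contain the factor $\sigma\psi_i$. By reflection, the integral of $\tilde b$ over one cube of variable $i$ does not depend on $\sigma$. Paired cubes have opposite $\tau$, so their integrals cancel. Thus $M_i\tilde b=0$.

It follows that $\tilde b$ is a sum of pure interactions on sets $U$ with $S_c\cup\{y\}\subseteq U\subseteq S\cup E$. These sets are free, and $F(U)\subseteq F(S\cup E)$ is disjoint from $F(S)$. The function $a$ is a pure interaction on the free set $S$. Lemma 6 gives $p=(1+a)(1+\tilde b)\in\mathcal N$.

*The alternative prior takes $T=S_c\cap E$.* The function $b$ is a pure interaction on $U_0$, so Lemma 6 gives $p_0=(1+a)(1+b)\in\mathcal N$. We have $p=p_0-ab$, and

$$M_{V\setminus E}(ab)=c_1\eta^2\,\tau_0\prod_{i\in S_c\cap E}\pi_i\psi_i^2\prod_{i\in E\setminus S_c}\psi_i.$$

Here $c_1>0$ does not depend on $h$, and $\tau_0$ is the sign drawn by the group. This function is a pure interaction on $E$, with $L^1$ norm of order $\eta^2$. Lemma 7 gives $\operatorname{dist}_1(p)\gtrsim\eta^2$ for every draw.

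**Second lower bound: indistinguishability.** Take $h\asymp n^{-4/(8s+\lambda)}$. We may use a Poisson sample size with mean $2n$, since it is at least $n$ with probability tending to one.

Under every density (S7), the counts in the $S$-cells are independent Poisson variables with mean $\nu=2nh^{d(S)}$. By (S6), $4d(S)\ge8s+\lambda$, so $\nu\lesssim1$.

We compare both priors with a reference prior in which every $S$-cell draws its own independent vector $\tau$. Consider a cell containing the observations $o_1,\dots,o_k$. After averaging over $\sigma$, its likelihood ratio against the uniform Poisson process $P_0$ on the cell is

$$\mathcal L_\tau=\frac12\sum_{\sigma=\pm1}\prod_{j=1}^k\big\{1+\sigma\eta(\psi_S+\tau\psi_{U_0})(o_j)\big\}.$$

Expand it in the signs:

$$\mathcal L_\tau=\sum_{A\subseteq\{1,\dots,N\}}\mathcal L_A\prod_{l\in A}\tau_l.$$

The likelihood ratio under the reference prior is $\mathcal L_\emptyset$.

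Reflecting variable $y$ inside the $l$th $(E\setminus S)$-cell preserves $P_0$ and has the effect of reversing $\tau_l$. Thus $\mathbb E_0(\mathcal L_A\mathcal L_{A'}/\mathcal L_\emptyset)=0$ for $A\ne A'$. With $w_A=\mathbb E_0(\mathcal L_A^2/\mathcal L_\emptyset)$, we obtain

$$\mathbb E_0\frac{\mathcal L_\tau\mathcal L_{\tau'}}{\mathcal L_\emptyset}=1+\Gamma(\tau\tau'),\qquad \Gamma(x)=\sum_{A\ne\emptyset}w_A\prod_{l\in A}x_l.$$

Let $\partial_l\mathcal L_\tau$ be half the change in $\mathcal L_\tau$ when $\tau_l$ is reversed. Only even powers of $\eta$ occur in $\mathcal L_\tau$. So $\partial_l\mathcal L_\tau$ vanishes unless $k\ge2$ and some observation falls in cell $l$. Given $k$, the latter event has probability at most $k/N$. For $\eta\le1/4$, we also have $|\partial_l\mathcal L_\tau|\le4\eta^22^k$ and $\mathcal L_\emptyset\ge2^{-k}$. Parseval's identity gives

$$\sum_{A\ni l}w_A=\mathbb E_\tau\mathbb E_0\frac{(\partial_l\mathcal L_\tau)^2}{\mathcal L_\emptyset}\le\frac{16\eta^4}{N}\sum_{k\ge2}\frac{k(8\nu)^k}{k!}\lesssim\frac{\nu^2\eta^4}{N}.$$

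So $\Gamma$ has mean zero at a uniform sign vector, and reversing one sign changes it by $O(\nu^2\eta^4/N)$.

Let $g$ be the group size. For both priors, $g\lesssim h^{-d(S\setminus E)}$. The deterministic signs $\pi_i$ cancel in $\tau\tau'$. Relative to the reference mixture, one group therefore contributes the second moment

$$\mathbb E(1+\Gamma)^g\le\mathbb E\exp(g\Gamma)\le\exp(Cg^2\nu^4\eta^8/N).$$

The last step is the bounded differences inequality (McDiarmid, 1989): a centered function $f$ of independent variables, with differences at most $b_l$, satisfies $\mathbb E\exp(f)\le\exp(\sum_lb_l^2/8)$.

There are $h^{-d(S)}/g$ independent groups. For either prior, the divergence from the reference mixture thus satisfies

$$\log(1+\chi^2)\lesssim h^{-d(S)}g\,\nu^4\eta^8/N\lesssim n^4\eta^8h^{2d(S)+d(E)}\asymp c_0^8.$$

For small $c_0$, the triangle inequality makes the total variation distance between the null and alternative mixtures less than $\alpha$. Every alternative is separated from $\mathcal N$ by a multiple of $\eta^2\asymp c_0^2\,n^{-8s/(8s+\lambda)}$. This proves the second lower bound. ∎

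### S2.4 Corollaries 4 and 5: Ordinary independences and the Napkin graph

**Corollary 4.** Suppose that $\lambda>3\kappa$. Then some linked pair has $d(S)>\kappa$, which is all that the construction of the priors in (S7) requires. Fix $h$, take $\eta$ small, and let $p\notin\mathcal N$ be a draw from the alternative prior. Every margin of $p$ of dimension at most $\kappa$ integrates out a member of $S_c$, and is therefore uniform.

Consider a nontrivial conditional independence that holds for all positive members of $\mathcal N$, and let $U$ be the set of variables it involves. This set must be constrained. Otherwise Lemma 6 would place $1+\eta\psi_U$ in $\mathcal N$, and that density violates the independence.

Hence $d(U)\le\kappa$, and $p$ satisfies every such independence. This contradicts the hypothesis. So $\lambda\le3\kappa$, and the first term of (1) dominates. ∎

**Corollary 5.** The only constrained sets of the Napkin graph are $\{Z,Y\}$ and $\{Z,X,Y\}$. This gives $\kappa$.

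A linked set $S$ that omits $W$ contributes at most $3\kappa$ to $\lambda$, which cannot affect (1). If $W\in S$, then $F(S\cup E)=\{W,X,Y\}$. The last vertex of $S$ must then be $Z$, so $S=\{W,Z\}$. This set is linked, since $F(S)=\{Z\}$. Theorem 3 gives the stated rate.

Every graph has $\lambda\le\kappa+2d(V)$, and the Napkin graph attains equality when $X$ and $Y$ are binary.

It remains to realize the null densities with hidden variables in that case. The uniform null is immediate. In the second regime $W$ is continuous, and with $E=\{Z,X,Y\}$ the null densities have the form

$$\{1+a(w,z)\}\{1+xy\,m(w,z)\},\qquad M_Za=0,\quad M_Wm=0,\quad |m|\le1/2.$$

Let $U_1=(w_1,w_2)$ consist of two independent uniform points, and let $U_2$ be an independent uniform sign. Set $W=w_1$ if $U_2=1$, and $W=w_2$ otherwise. Draw $Z$ from the density $1+a(W,\cdot)$. Draw $X\in\{-1,1\}$ with mean $m(w_1,Z)-m(w_2,Z)$, and set $Y=U_2$. These mechanisms obey the Napkin DAG. Averaging over the unused point gives the required density, because $M_Wm=0$. ∎
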